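# An Exact Stability Test for Multi-Constraint Safety Filters on Fleets of Linear Systems with Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear feedback loop tolerates every polyhedral safety filter on a relative-degree-one output. Any number of identical, nominally stable linear agents are coupled by one quadratic program. The program enforces affine constraints that hold strictly at the origin, each with its own barrier gain. Let $F$ be the transfer matrix of one agent from the constraint force to the output. We prove that no such filter has an exponentially divergent trajectory if and only if $F/\kappa$ is positive real for some $\kappa$ that is the Laplace transform of a nonnegative, convex, nonincreasing kernel, with an impulse at zero allowed. The strict form of this condition is equivalent to global exponential stability on the safe set under all such filters, for the agent and all nearby agents. It is also equivalent to feasibility of some member of an explicit family of linear matrix inequalities that do not involve the constraints. The decay bounds depend only on the agent and the smallest gain. Necessity uses fleets of unrestricted size and up to three distinct gains.

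## I. Introduction

A safety filter based on control barrier functions (CBFs) replaces a nominal input by the nearest input that satisfies the barrier inequalities [1]. Its appeal is modularity: constraints can be added, moved or retuned after the controller has been designed. This is justified only if stability survives those changes. We therefore ask which nominal loops remain stable whatever affine constraints and barrier gains are later imposed on a given output.

Safety filters can create undesired equilibria, limit cycles and unbounded trajectories [3], [4]. For linear plants with several affine constraints, Mousavi, Mestres and Ames [2] relate the spectrum of each active-set mode to the zeros of a transfer matrix. They certify global exponential stability (GES) by a common quadratic Lyapunov function (CQLF), with one linear matrix inequality (LMI) per active set, and they certify divergence within a single mode. Both certificates are only sufficient and concern one fixed filter. For a single constraint, CQLF conditions appear in [5] and, in positive-real form for full relative degree, in [6]. The planar single-constraint case is classified in [7]. For fully actuated plants, monotonicity arguments for variational inequalities give convergence on arbitrary polyhedra [8], [9].

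The question is one of absolute stability. With a common gain, the filter is a projection onto a fixed polyhedron, and Zames–Falb multipliers for quadratic programs apply [10], [11]. With unequal gains, the feasible polyhedron changes shape with the state and this description is lost. Kharitenko and Scherer [12] proved that the discrete-time Zames–Falb test is necessary for a uniform gain bound when the plant may be replicated arbitrarily often. Without replication it is not necessary [13]. We borrow from [12] the idea of combining duality with replication, which here corresponds to a fleet under a centralized filter. Both the multipliers and the destabilizing construction must be different, because the feedback has to be a CBF filter with finitely many constraints.

This paper identifies the multipliers and proves that they are exact. We start from a tangent-line inequality that holds for all barrier gains (Lemma 2) and leads to a condition that we call *kernel passivity*. We derive LMIs that give GES for every fleet size, polyhedron and choice of gains (Thm. 1), and show that they capture strict kernel passivity (Prop. 1). When kernel passivity fails, we construct a fleet and a filter with an exponentially divergent trajectory (Thm. 2), which can exist even when every mode is Hurwitz. These results combine into necessary and sufficient conditions (Thm. 3). Throughout, the constrained output has relative degree one.

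## II. Problem Setup and Kernel Passivity

**Notation.** We write $j$ for the imaginary unit, $\operatorname{He}M=(M+M^*)/2$, $D=d/dt$, and $\hat\psi$ for the Laplace transform of $\psi$. Vector norms are Euclidean. A matrix function is *positive real* if it is analytic and has positive semidefinite Hermitian part on $\Re s>0$. The letter $C$ denotes constants that may change from line to line.

### A. Agents, Fleets, and Safety Filters

An *agent* is a system
$$\dot x=Ax+Bu,\qquad y=Hx\in\mathbb R^r,$$
with a nominal controller $u=-Kx$ and a weight $G\succ0$. We assume that $A_0:=A-BK$ is Hurwitz and that $HB$ has rank $r$. The rank condition says precisely that every nonconstant affine function of $y$ has relative degree one. Define
$$E:=BG^{-1}B^\top H^\top,\qquad S:=HE\succ0,\qquad F(s):=H(sI-A_0)^{-1}E. \tag{1}$$
The mode transfer matrices of [2] are compressions of $F$ to the active constraint normals.

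A *fleet* consists of $N\ge1$ copies of the agent. We keep the same letters for stacked vectors and for $I_N\otimes A$, $I_N\otimes F$, and so on. This does not change operator norms. A *filter* is specified by finitely many constraints and gains,
$$h_i:=c_i^\top y+d_i\ge0,\qquad c_i\in\mathbb R^{rN}\setminus\{0\},\quad d_i>0,\quad \alpha_i>0 .$$
On the safe set $\mathcal C:=\{x:h_i\ge0\ \forall i\}$ it applies the input
$$u^\star(x)=\arg\min_u\ \tfrac12(u+Kx)^\top G(u+Kx)\quad\text{s.t.}\quad c_i^\top H(Ax+Bu)\ge-\alpha_ih_i\ \ \forall i. \tag{2}$$
For $N=1$ and equal gains, this is the filter of [2] with constraints on $y$. Active constraints need not be linearly independent.

The program is feasible on $\mathcal C$ because some input gives $\dot y=0$. Its optimizer is continuous and piecewise affine [14], hence Lipschitz, jointly in $(x,d)$ on the polyhedron $\{(x,d):h_i\ge0\ \forall i\}$. By Nagumo's theorem, each point of $\mathcal C$ starts a unique trajectory, which stays in $\mathcal C$ for all $t\ge0$. All trajectories and stability statements refer to $\mathcal C$.

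The KKT conditions show that a $C^1$ curve in $\mathcal C$ is a trajectory if and only if, at each time, there are $\lambda_i\ge0$ with
$$\dot x=A_0x+E\mu,\qquad \mu=\sum_i\lambda_ic_i,\qquad \dot h_i+\alpha_ih_i\ge0,\qquad \lambda_i(\dot h_i+\alpha_ih_i)=0. \tag{3}$$
The *constraint force* $\mu=S^{-1}(\dot y-HA_0x)$ is unique and continuous, even when the $\lambda_i$ are not.

### B. Convex Kernels

Let $\mathcal M$ be the set of nonzero functions
$$\kappa(s)=b+\hat\psi(s),$$
where $b\ge0$ and $\psi:(0,\infty)\to[0,\infty)$ is convex, nonincreasing and integrable near $0$. Such a kernel can be written as $\psi(t)=\psi(\infty)+\int(\tau-t)_+\,\psi''(d\tau)$. Hence $\mathcal M$ consists exactly of the mixtures $\int\kappa_\tau\,m(d\tau)$, with $m$ a nonzero finite positive measure on $[0,\infty]$ and
$$\kappa_\tau(s):=(1+\tau)\frac{e^{-s\tau}-1+s\tau}{s^2\tau^2},\qquad \kappa_0:=\frac12,\qquad \kappa_\infty(s):=\frac1s. \tag{4}$$
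The function $\kappa_\tau(s)$ is jointly continuous for $\tau\in[0,\infty]$, $\Re s\ge0$, $s\ne0$.

**Lemma 1.** Let $\kappa\in\mathcal M$. On $\{\Re s\ge0,\ s\neq0\}$ we have $\Re\kappa\ge0$, $\Re(s\kappa)\ge0$, and $\inf\Re((1+s)\kappa)>0$.

*Proof.* It suffices to treat each $\kappa_\tau$, and the cases $\tau=0,\infty$ are immediate. For $0<\tau<\infty$, $\kappa_\tau$ is entire and bounded on $\Re s\geq0$. Its real part on the imaginary axis is a positive multiple of $(1-\cos\omega\tau)/\omega^2$. Thus $\Re\kappa_\tau\ge0$ on the half-plane and $\kappa_\tau(0)>0$. Also, $\Re(s\kappa_\tau)$ is a positive multiple of $\int_0^\tau(1-\Re e^{-st})\,dt$. This integral is positive for $s\ne0$ and tends to $\tau$ as $|s|\to\infty$. ∎

**Definition 1.** The agent is *kernel passive* if $F/\kappa$ is positive real for some $\kappa\in\mathcal M$. It is *strictly kernel passive* if, for some $\varepsilon>0$, the matrix $A_0+\varepsilon I$ is Hurwitz and the agent with $A$ replaced by $A+\varepsilon I$ is kernel passive.

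The choice $\kappa=1$ gives passivity, and $\kappa=1/s$ gives the negative-imaginary property [15]. The choice $\kappa=1/(s+\beta)$ gives a condition of circle-criterion type.

## III. Stability for All Constraints and Gains

In this section we also allow $d_i=0$, which is needed in Sec. V. Let $0<\underline\alpha\le\min_i\alpha_i$.

### A. A Tangent-Line Inequality

Active constraints decay exponentially [2, Prop. 2], and no constraint can decay faster than its gain allows. Since exponentials are convex, the future of an active constraint lies above its current tangent line, whatever the gain.

**Lemma 2.** Along every trajectory, for all $t,\tau\ge0$,
$$\mu(t)^\top\big(y(t+\tau)-y(t)-\tau\dot y(t)\big)\ge0, \tag{5}$$
$$\mu^\top\dot y\le0,\qquad \mu^\top(y+\dot y/\underline\alpha)\le0. \tag{6}$$

*Proof.* If $\lambda_i(t)>0$, then $\dot h_i(t)=-\alpha_ih_i(t)\le0$, and
$$h_i(t+\tau)\ge e^{-\alpha_i\tau}h_i(t)\ge(1-\alpha_i\tau)h_i(t)=h_i(t)+\tau\dot h_i(t).$$
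At the same time $t$, we have $c_i^\top(y+\dot y/\underline\alpha)=(1-\alpha_i/\underline\alpha)h_i-d_i\le0$. Multiply these inequalities by $\lambda_i(t)$ and sum. ∎

**Corollary 1.** Let $\psi\in C^2[0,\infty)$ be convex, with $\psi,\psi',\psi''$ decaying exponentially. Let $z(t)=\int_0^t\psi(t-t')\mu(t')\,dt'$. Then $\int_0^T\dot y^\top\dot z\,dt\le0$ for all $T\ge0$.

*Proof.* Extend $\mu$ by zero to $t<0$. Then
$$\dot z=\psi(0)\mu+\psi'*\mu=\int_0^\infty\psi''(\tau)\Big[\tau\mu(t)-\int_{t-\tau}^t\mu\Big]d\tau .$$
Fix $\tau$ and put $\tau'=\min\{\tau,T-t\}$. By Fubini's theorem, the integral over $[0,T]$ of $\dot y^\top$ times the bracket equals
$$\int_0^T\mu(t)^\top\big(\tau\dot y(t)-y(t+\tau')+y(t)\big)\,dt .$$
By (5) and (6), the integrand is at most $(\tau-\tau')\mu^\top\dot y\le0$. ∎

This inequality resembles $\delta$-passivity in population games [16], with the force passed through a convex kernel.

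### B. Global Exponential Stability via an LMI

Fix positive integers $\beta,q$ and consider one agent. Append the states $\zeta_0,\dots,\zeta_{q-1}\in\mathbb R^r$ and set
$$\dot x=A_0x+E\mu,\qquad \dot\zeta_l=\beta(\zeta_{l-1}-\zeta_l),\qquad \zeta_{-1}:=\mu,\qquad z:=\sum_{l<q}a_l\zeta_l .$$
Let $\chi=(x,\zeta_0,\dots,\zeta_{q-1})$, and regard $\dot\chi,\dot y,\dot z$ as linear functions of $(\chi,\mu)$. With $a_q=a_{q+1}=0$, the conditions
$$\begin{aligned}&a_l-2a_{l+1}+a_{l+2}\ge0 &&(0\le l<q),\\ &2\chi^\top P\dot\chi<(z+\dot z)^\top(y+\dot y) &&\forall(\chi,\mu)\ne0\end{aligned} \tag{7}$$
form an LMI in $P=P^\top$ and $a_0,\dots,a_{q-1}$.

The transfer function from $\mu$ to $z$ and its kernel are
$$\kappa(s)=\sum_la_l\Big(\frac{\beta}{s+\beta}\Big)^{l+1},\qquad \psi(t)=\beta\sum_la_l\pi_l(\beta t),\qquad \pi_l(t):=\frac{e^{-t}t^l}{l!}. \tag{8}$$
Since $\psi''=\beta^3\sum_l(a_l-2a_{l+1}+a_{l+2})\pi_l(\beta t)$, the first line of (7) makes $\psi$ convex. The state matrix of $\chi$ is Hurwitz. By the strict Kalman–Yakubovich–Popov lemma [17], which requires no controllability, the second line holds for some $P$ if and only if, for some $\gamma>0$,
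$$(1+\omega^2)\operatorname{He}\big(\overline{\kappa(j\omega)}F(j\omega)\big)\succeq\gamma I\qquad\forall\omega\in\mathbb R. \tag{9}$$

**Theorem 1.** Suppose that (7) is feasible. For each $\underline\alpha>0$ there are $M,c>0$ such that
$$\|x(t)\|\le Me^{-ct}\|x(0)\|$$
for every $N$, every filter with gains at least $\underline\alpha$ and offsets $d_i\ge0$, and every trajectory.

*Proof.* The constants $C$ below depend only on the agent, the solution of (7), and $\underline\alpha$.

*Inverse dynamics.* By (9), $\kappa\ne0$, so $\kappa\in\mathcal M$. By Lemma 1, the rational function $F/\kappa$ is bounded on $\Re s\ge0$. Its Hermitian part is uniformly positive definite on the axis by (9), and hence on the half-plane. It follows that $F$ is invertible on $\Re s\ge0$ and $\operatorname{He}F(0)\succ0$. Moreover, $\kappa F^{-1}$ is stable and proper, with $\operatorname{He}(\kappa F^{-1})\succeq\gamma'I$ on the axis for some $\gamma'>0$.

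Define
$$X:=-A_0^{-1}EF(0)^{-1},\qquad \xi:=x-Xy,\qquad \tilde\mu:=\mu-F(0)^{-1}y .$$
Then $HX=I$ and $\xi\in\ker H$. With $A_z:=(I-ES^{-1}H)A_0$, equation (3) gives
$$\tilde\mu=S^{-1}(\dot y-HA_0\xi),\qquad \dot\xi=A_z\xi+(ES^{-1}-X)\dot y. \tag{10}$$
The restriction of $A_z$ to $\ker H$ is Hurwitz. Indeed, suppose $A_zv=sv$ with $Hv=0$ and $\Re s\ge0$. Then $(sI-A_0)v=Ew$ for some $w$, so $F(s)w=0$. Hence $w=0$ and $v=0$.

*Bound on the velocity.* Regard $\dot y$ as the input of (10), with state $(y,\xi)$. The transfer matrix from $\dot y$ to $\mu$ is $(sF)^{-1}$, so that from $\dot y$ to $\dot z$ is $\kappa F^{-1}$. Here $z=\psi*\mu$ as in Cor. 1. The free response of $\mu$ is
$$\mu^0(t)=F(0)^{-1}y(0)-S^{-1}HA_0e^{A_zt}\xi(0).$$
It contributes to $\dot z$ the term $\psi\,\mu^0(0)+\psi*\dot\mu^0$, whose $L^2$ norm is at most $C\|x(0)\|$. Cor. 1, causality and Parseval's identity give
$$0\ge\int_0^T\dot y^\top\dot z\,dt\ge\gamma'\|\dot y\|_{L^2[0,T]}^2-C\|x(0)\|\,\|\dot y\|_{L^2[0,T]} .$$
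Thus $\|\dot y\|_{L^2}\le C\|x(0)\|$. By (10), the same bound holds for $\xi$ and $\tilde\mu$.

*Bound on the state.* Put $y_+:=y+\dot y/\underline\alpha$. Then
$$\mu=F(0)^{-1}y_++\tilde\mu-F(0)^{-1}\dot y/\underline\alpha .$$
Since $\mu^\top y_+\le0$ and $\operatorname{He}(F(0)^{-1})\succ0$, we obtain $\|y_+\|\le C(\|\tilde\mu\|+\|\dot y\|)$ at every time. Hence $\|x\|_{L^2}\le C\|x(0)\|$.

We finish with Datko's argument. By time invariance, $V(t):=\int_t^\infty\|x\|^2$ satisfies $V\le C\|x\|^2=-C\dot V$, so $V$ decays exponentially. The inequality $\mu^\top(HA_0x+S\mu)\le0$ from (6) gives $\|\mu\|\le C\|x\|$, and thus $\|\dot x\|\le C\|x\|$. Therefore $\|x(t)\|^2\le CV(t)$, and the claim follows. ∎

**Remark 1.** The theorem also holds for every $C^1$ trajectory when the $h_i$ are concave $C^1$ functions of $y$ with $h_i(0)\geq0$, and the gains are class-$\mathcal K$ functions with $\alpha_i(h)\ge\underline\alpha h$. Only Lemma 2 needs checking, with $\mu=\sum\lambda_i\nabla h_i$. Monotonicity of $\alpha_i$ gives $h_i(t+\tau)\ge h_i(t)-\tau\alpha_i(h_i(t))$. Concavity gives $\nabla h_i^\top(y(t+\tau)-y(t))\ge h_i(t+\tau)-h_i(t)$ and $\nabla h_i^\top y\le h_i$. These imply (5) and (6).

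### C. Completeness of the LMIs

**Proposition 1.** If the agent is strictly kernel passive, then (7) is feasible for some $\beta,q$.

*Proof.* Let $F(s-\varepsilon)/\kappa_*(s)$ be positive real with $\kappa_*\in\mathcal M$. Put $\kappa(s):=\kappa_*(s+\varepsilon)=b+\hat\psi(s)$. Its kernel $\psi=e^{-\varepsilon t}\psi_*$ is convex, nonincreasing and integrable.

On $\Re s>-\varepsilon$, the matrix $\operatorname{He}(F/\kappa)$ is positive semidefinite, and it is definite for large real $s$. By the minimum principle it is definite throughout. Thus $F^{-1}=sS^{-1}+W$, where $W$ is proper, rational and has no poles in that half-plane. There we have
$$\Theta_\kappa:=\operatorname{He}(\kappa F^{-1})=\Re(s\kappa)S^{-1}+\operatorname{He}(\kappa W)\succ0. \tag{11}$$

*High frequencies.* As $|s|\to\infty$ in $\Re s\ge0$,
$$\hat\psi(s)\to0,\qquad \liminf\Re(s\hat\psi(s))\ge\psi(0+). \tag{12}$$
The second statement is Fatou's lemma applied to $\Re(s\hat\psi)=\int\!\int_0^\tau(1-\Re e^{-st})\,dt\,\psi''(d\tau)$.

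We claim that some finite $\psi_0\le\psi(0+)$ satisfies
$$\psi_0S^{-1}+b\operatorname{He}W(\infty)\succ0. \tag{13}$$
This is clear if $b=0$ or $\psi(0+)=\infty$. Otherwise $e^{\varepsilon t/2}\psi'$ is integrable, so $s\hat\psi(s)\to\psi(0+)$ along $\Re s=-\varepsilon/2$. The limit of (11) along this line is
$$(\psi(0+)-b\varepsilon/2)S^{-1}+b\operatorname{He}W(\infty)\succeq0,$$
which gives (13) with $\psi_0=\psi(0+)$.

*Rational approximation.* We use an approximation of Szász–Durrmeyer type. Put $w=\beta/(s+\beta)$ and $s_\beta=sw=\beta(1-w)$, and define
$$\kappa^\beta(s):=w\,\kappa(s_\beta)=\sum_{l\ge0}a_lw^{l+1},\qquad a_l=b\,\mathbf 1_{l=0}+\int_0^\infty\psi(t)\pi_l(\beta t)\,dt .$$
The $a_l$ are nonnegative with sum $\kappa(0)<\infty$. They also form a convex sequence. Indeed, $\beta\pi_l(\beta t)$ is the density of a sum of $l+1$ independent exponential variables, and
$$\psi(t)-\psi(t+t_1)-\psi(t+t_2)+\psi(t+t_1+t_2)\ge0\qquad(t,t_1,t_2>0).$$

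For $s=j\omega$ we have $\Re s_\beta=\beta|1-w|^2$ and $|s_\beta|\ge\min\{\beta,|\omega|\}/\sqrt2$. Since $s\kappa^\beta=bs_\beta+s_\beta\hat\psi(s_\beta)$, there are constants $c,C>0$ independent of $\beta,\omega$ with
$$\Theta_{\kappa^\beta}(j\omega)\succeq\Re\big(s_\beta\hat\psi(s_\beta)\big)S^{-1}+b\operatorname{He}W(j\omega)+b\big(c\beta|1-w|^2-C|1-w|\big)I-C|\hat\psi(s_\beta)|I .$$
The third term is at least $-bC^2I/(4c\beta)$. By (12) and (13), $\Theta_{\kappa^\beta}(j\omega)$ is uniformly positive definite for $\beta,|\omega|\ge\Omega$, if $\Omega$ is large. On $|\omega|\le\Omega$ we have $\kappa^\beta\to\kappa$ uniformly as $\beta\to\infty$. So for a large integer $\beta$, $\Theta_{\kappa^\beta}$ is uniformly positive definite on the whole axis.

Now replace $a_l$ by $(a_l-\eta)_+$ with $\eta>0$. This sequence is convex and finitely supported, and it tends to $(a_l)$ in $\ell^1$ as $\eta\to0$. Since $wF^{-1}$ is bounded on the axis, uniform positivity persists for small $\eta$. A congruence with $(1+j\omega)F(j\omega)$, whose inverse is bounded, gives (9). ∎

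## IV. Divergence and Periodic Behavior

Throughout this section the agent is not kernel passive. Duality first provides a rotating signal that satisfies (5) strictly. We then approximate it by a spline that is an exact trajectory of a filter.

### A. A Rotating Signal

**Lemma 3.** There are positive rationals $\omega_1,\dots,\omega_J$, vectors $v_\nu\in\mathbb C^r$ and $c>0$ such that $R(\tau):=\sum_\nu\Re\big(v_\nu^*F(j\omega_\nu)v_\nu e^{j\omega_\nu\tau}\big)$ satisfies
$$R(\tau)-R(0)-\tau R'(0)\ge\frac{c\,\tau^2}{1+\tau}\qquad\forall\tau\ge0. \tag{14}$$

*Proof.* Consider the functions $\tau\mapsto\Re\big(\overline{\kappa_\tau(j\omega)}\,v^*F(j\omega)v\big)$ for rational $\omega>0$ and $v\in\mathbb C^r$. Their finite sums form a convex cone in $C[0,\infty]$.

Suppose that this cone contains no everywhere negative function. The Hahn–Banach and Riesz theorems then give a nonzero finite positive measure $m$ against which all these functions have nonnegative integral. For $\kappa=\int\kappa_\tau\,dm$, continuity and conjugate symmetry yield $\operatorname{He}(F/\kappa)(j\omega)\succeq0$ for all $\omega\ne0$. By Lemma 1, $F/\kappa$ is bounded and analytic on $\Re s>0$. The Poisson formula shows that it is positive real, a contradiction.

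Hence some finite sum is at most $-c<0$ on $[0,\infty]$. By (4), this is (14) after each $v_\nu$ is replaced by $v_\nu/\omega_\nu$. ∎

Let $T$ be a common period of the $e^{j\omega_\nu\tau}$. For $\Gamma>0$ and $\sigma\ge0$, set
$$g(\tau):=e^{\sigma\tau}\Big(\Gamma+\sum_\nu\Re\big(v_\nu^*F(\sigma+j\omega_\nu)v_\nu e^{j\omega_\nu\tau}\big)\Big),$$
$$\alpha_0:=-\frac{g'(0)}{2g(0)},\qquad \alpha_1:=3\alpha_0,\qquad e_k(\tau):=\tfrac12g(0)e^{-\alpha_k\tau}\quad(k=0,1).$$
The functions $e_0+e_1$ and $g$ have the same value and slope at $0$. We can choose $\Gamma$, $\theta\in(0,T)$ and $c'>0$ so that, for all sufficiently small $\sigma\ge0$,
$$g(0)>0,\qquad\alpha_0>0,\qquad g-e_0-e_1\ge c'\tau^2\ \text{ on }[-\theta,T]. \tag{15}$$

To see this, note that (14) and boundedness of $R$ give $R'(0)<0<R''(0)$. So the left side of (14) is at least $3c'\tau^2$ on $[-\theta,T]$ for small $\theta,c'$. At $\sigma=0$ and for large $\Gamma$, the gain $\alpha_0$ is positive and $O(1/\Gamma)$, and $(e_0+e_1)''=O(1/\Gamma)$ on this interval. A large $\Gamma$ therefore gives (15) with $2c'$. Continuity of the second derivatives in $\sigma$ gives the claim.

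We fix such $\Gamma$ and $\sigma$.

### B. Splitting Among Three Gains

Let $\mathcal X$ be the space of smooth $f:\mathbb R\to\mathbb R$ with $f(t+T)=e^{\sigma T}f(t)$. Norms $\|\cdot\|_{C^d}$ are taken on $[0,T]$. Put
$$\Lambda_0:=D+\alpha_0,\qquad\Lambda_1:=D+\alpha_1,\qquad\Lambda_2:=I .$$
The last operator represents an infinite gain.

**Lemma 4.** There is $\eta\in(0,T)$ with the following property. Let $0<\delta\le\eta$, and let $\Lambda_k':\mathcal X\to\mathcal X$ be linear maps with $\|(\Lambda'_k-\Lambda_k)f\|_{C^2}\le\eta\|f\|_{C^6}$ on $\mathcal X$. Then every $f\in\mathcal X$ with $\|f-g\|_{C^6}\le\eta$ is a sum $f_0+f_1+f_2$ in $\mathcal X$ such that each $\Lambda_k'f_k$ vanishes at $0$ and $\delta$ and is positive on $(\delta,T)$.

*Proof.* Let $\mathcal P$ be the set of $w\in\mathcal X$ with $w(0)=w'(0)=0$, $w''(0)>0$, and $w>0$ on $(0,T)$. It is $C^2$-open in the subspace $\{w(0)=w'(0)=0\}$.

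*Splitting $g$.* For $k=0,1$, choose a smooth nondecreasing function $\vartheta_k$ on $[0,T]$ that equals $1$ on $[0,T-\theta]$ and $e^{(\sigma+\alpha_k)T}$ near $T$. Then $e_k\vartheta_k$ extends to some $g_k^\flat\in\mathcal X$. The function $\Lambda_kg_k^\flat$ is nonnegative and vanishes near $0$. We have $g_k^\flat=e_k$ on $[0,T-\theta]$, and $g_k^\flat(\tau)\le e^{\sigma T}e_k(\tau-T)$ on $[T-\theta,T]$. By (15), $g-g_0^\flat-g_1^\flat\in\mathcal P$.

Take $w_0(\tau)=e^{\sigma\tau}(1-\cos(2\pi\tau/T))\in\mathcal P$. Let $g_k^\sharp$ be the positive multiple of $\int_0^\infty e^{-\alpha_kt}w_0(\tau-t)\,dt$ whose value at $0$ is $e_k(0)$. Then $\Lambda_kg_k^\sharp\in\mathcal P$, and $g_k^\sharp$ has the same value and slope at $0$ as $g_k^\flat$. For small $\epsilon>0$, the functions
$$g_k:=(1-\epsilon)g_k^\flat+\epsilon g_k^\sharp\quad(k=0,1),\qquad g_2:=g-g_0-g_1$$
satisfy $\Lambda_kg_k\in\mathcal P$ for $k=0,1,2$.

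*Correcting the splitting.* Let $\mathcal Y:=e^{\sigma\tau}\operatorname{span}\{1,\cos(2\pi\tau/T),\sin(2\pi\tau/T)\}$. An element of $\mathcal Y$ is determined by its derivatives of orders $0,1,2$ at $0$.

Map $(\tilde g_0,\tilde g_1)\in\mathcal Y^2$ to the values and slopes at $0$ of $\Lambda_0\tilde g_0$, $\Lambda_1\tilde g_1$ and $-\tilde g_0-\tilde g_1$. On the kernel of this map, $\tilde g_k$ agrees to second order with some $b_ke^{-\alpha_k\tau}$, and $b_0+b_1=\alpha_0b_0+\alpha_1b_1=0$. The kernel is therefore trivial, and the map is an isomorphism onto $\mathbb R^6$.

Set $f_k=g_k+\tilde g_k$ for $k=0,1$, $f_2=f-f_0-f_1$, and $\tilde w_k=\Lambda_k'f_k$. The six equations
$$\tilde w_k(0)=0,\qquad \big(\tilde w_k(\delta)-\tilde w_k(0)\big)/\delta=0$$
form a linear system for $(\tilde g_0,\tilde g_1)$. Its matrix is within $O(\eta)$ of the isomorphism above, and its right side is $O(\eta)$. For small $\eta$ it has a solution of size $O(\eta)$, so $\|\tilde w_k-\Lambda_kg_k\|_{C^2}=O(\eta)$.

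Since $\Lambda_kg_k\in\mathcal P$, there is a fixed $\theta'>0$ such that, for small $\eta<\theta'$, each $\tilde w_k$ is strictly convex on $[-\theta',\theta']$ and positive on $[\theta',T-\theta']$. Its zeros at $0$ and $\delta$ make it positive on $[-\theta',0)\cup(\delta,\theta']$ as well. Hence it is positive on $(\delta,T)$. ∎

### C. Finitely Many Constraints

Fix $\alpha_2>\max\{\alpha_1,2/\eta\}$ and put
$$\ell_0(s)=s+\alpha_0,\qquad\ell_1(s)=s+\alpha_1,\qquad\ell_2(s)=1+s/\alpha_2,\qquad\Delta=\ell_0\ell_1\ell_2 .$$
Let $\varphi$ be the causal impulse response of $1/\Delta$. It is $C^1$, its second derivative jumps at $0$, and it decays exponentially together with its derivatives. The operator $\Delta(D)$ is invertible on $\mathcal X$, and its inverse is convolution with $\varphi$.

For an integer $L$ and $\delta=T/L$, define
$$(Qf)(t):=\delta\sum_{l\in\mathbb Z}(\Delta(D)f)(l\delta)\,\varphi(t-l\delta),\qquad \mathcal V:=Q\mathcal X .$$
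Every $h\in\mathcal V$ is $C^1$ and satisfies $h(t+T)=e^{\sigma T}h(t)$. On each grid interval it is a combination of the three exponentials $e^{-\alpha_kt}$. The $L$ samples of $\Delta(D)f$ in $[0,T)$ are arbitrary, they determine $Qf$, and they can be recovered from the jumps of $(Qf)''$. Hence $\dim\mathcal V=L$.

The function $Qf$ is a Riemann sum for $f=\varphi*\Delta(D)f$. The error of a Riemann sum is at most $\delta$ times the total variation of the integrand, so
$$\|Qf-f\|_{C^1}\le C\delta\|f\|_{C^6}. \tag{16}$$

**Lemma 5.** For all large $L$ there are positive functions $h_{k,l}\in\mathcal V$, with $k=0,1,2$ and $0\le l<L$, such that the following hold for every $i\in\mathbb Z$.

1. We have $\dot h_{k,l}+\alpha_kh_{k,l}\ge0$, with equality on $[i\delta,(i+1)\delta]$ if $l\not\equiv i,i+1\pmod L$.
2. If $f\in\mathcal X$ and a positive multiple of $f(i\delta+\cdot)$ is within $\eta$ of $g$ in $C^6$, then $Qf$ is a nonnegative combination of the $h_{k,l}$ with $l\not\equiv i,i+1\pmod L$.

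*Proof.* For $h\in\mathcal V$, the continuous function $\ell_k(D)h$ is a combination of two real exponentials on each grid interval. It is therefore nonnegative on the interval if it is nonnegative at both endpoints, and zero if it is zero at both. If it vanishes at all grid points, then $h$ is a multiple of $e^{-\alpha_kt}$, which in $\mathcal V$ forces $h=0$.

Thus, for each $k$, the values $(\ell_k(D)h)(l\delta)$ with $0\le l<L$ are coordinates on $\mathcal V$. Let $(h_{k,l})_l$ be the corresponding basis. This gives statement 1. Positivity follows from
$$h(t)=\int_0^\infty e^{-\alpha_kt'}(\dot h+\alpha_kh)(t-t')\,dt' .$$

For statement 2, define the shift-invariant operators
$$(\Lambda_k'f)(t):=\delta\sum_{l\ge0}(\ell_k(D)\varphi)(l\delta)\,(\Delta(D)f)(t-l\delta).$$
At grid points, $\Lambda_k'f=\ell_k(D)Qf$. The Riemann-sum bound gives $\|\Lambda_k'f-\ell_k(D)f\|_{C^2}\le C\delta\|f\|_{C^6}$. Since $1/\alpha_2<\eta/2$, Lemma 4 applies for large $L$.

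Split the scaled and shifted $f$ by that lemma, and undo the scaling and the shift. The coordinates of $Qf_k$ in the $k$th basis are then nonnegative, and they vanish for $l\equiv i,i+1$. ∎

### D. Divergent and Periodic Trajectories

**Theorem 2.** Suppose that the agent is not kernel passive.

1. There are a fleet, a filter with at most three distinct gains, and a trajectory such that $\|x(t)\|\ge ce^{\sigma t}$ for some $c,\sigma>0$ and all large $t$.
2. If also $\operatorname{He}F(0)\succ0$ and $\det F$ has no imaginary zero, then some fleet has a filter with a nonconstant periodic trajectory whose constraints define a bounded set of outputs.

*Proof.* *Step 1: realizing an output.* For a $C^1$ signal $y$, consider
$$\dot x=A_0x+E\mu,\qquad \mu=S^{-1}\big(\dot y+y-H(A_0+I)x\big). \tag{17}$$
Its solutions satisfy $(D+1)(Hx-y)=0$. Its state matrix $A_1=A_0-ES^{-1}H(A_0+I)$ satisfies $HA_1=-H$. An eigenvector for an eigenvalue with $\Re s\ge0$ therefore lies in $\ker H$, and the argument after (10) shows that $\det F(s)=0$.

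If $y$ is constant, (17) has a polynomial solution, as one sees by splitting $A_1$ into invertible and nilpotent parts. This solution satisfies $Hx=y$. It is constant if $A_1$ is invertible.

*Step 2: real zeros.* Suppose that $c^\top F(\sigma)c=0$ for some real vector $c\ne0$ and some $\sigma>0$. Take $N=1$ and the single constraint $h=c^\top y+1$, with any gain. Step 1, applied to $(c^\top H,Ec)$ in place of $(H,E)$, gives a polynomial solution with $h\equiv0$ and $\mu=\lambda_*(t)c$.

Add $\rho e^{\sigma t}(\sigma I-A_0)^{-1}Ec\neq0$ to this solution. Then $h$ remains zero, and $\lambda_*$ becomes $\lambda_*+\rho e^{\sigma t}$. For large $\rho$ this multiplier is nonnegative on $t\geq0$, so (3) holds and statement 1 follows.

If there is no such zero, then $\operatorname{He}F(\sigma)\succ0$ for all $\sigma>0$, because this holds for large $\sigma$. For statement 1 we then take a small $\sigma>0$ such that (15) holds and $\det F$ has no zero on $\Re s=\sigma$. For statement 2 we take $\sigma=0$. In both cases, choose $v_0\in\mathbb R^r$ with $v_0^\top F(\sigma)v_0=\Gamma$.

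*Step 3: the reference signal.* Let $N\ge2J+1$ and $L=rN$. Apply the real and imaginary parts of $v_\nu e^{(\sigma+j\omega_\nu)t}$ as forces to agents $2\nu-1$ and $2\nu$. Apply $v_0e^{\sigma t}$ to agent $2J+1$ and zero to the others. Call this force $\bar\mu$. The corresponding output $\bar y\in\mathcal X^L$ is obtained by replacing $v_\nu$ with $F(\sigma+j\omega_\nu)v_\nu$ and $v_0$ with $F(\sigma)v_0$. Then
$$\bar\mu(t)^\top\bar y(t+\tau)=e^{2\sigma t}g(\tau)\qquad\forall t,\tau .$$

The signals $e^{-\sigma t}\bar\mu$ and $e^{-\sigma t}\bar y$ are periodic, and increasing $N$ only pads them with zeros. So there is $\eta'>0$, independent of $N$, such that $f=w^\top\tilde y$ satisfies the hypothesis of Lemma 5(2) whenever $\tilde y\in\mathcal X^L$, $w\in\mathbb R^L$ and
$$\delta\le\eta',\qquad\|\tilde y-\bar y\|_{C^6}\le\eta',\qquad\|w-\bar\mu(t)\|\le\eta'e^{\sigma t}\ \text{ for some }t\in[i\delta,(i+1)\delta]. \tag{18}$$

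*Step 4: the spline output.* Since $Q$ maps onto the $L$-dimensional space $\mathcal V$, there are $\tilde y\in\mathcal X^L$ arbitrarily close to $\bar y$ for which the components of $y:=Q\tilde y$ form a basis of $\mathcal V$.

The matrix $A_1-\sigma I$ has no imaginary eigenvalue. Hence (17) has a unique solution $(x,\mu)$ with $e^{-\sigma t}x$ of period $T$, and this solution satisfies $Hx=y$. It depends linearly and boundedly on $y$ in the $C^1$ norm, with a bound independent of $N$. For the output $\bar y$, the force is $\bar\mu$.

Take $N$ large, and then $\tilde y$ close to $\bar y$. By (16), we can arrange that Lemma 5 applies, that the first two conditions in (18) hold, and that
$$\|\mu(t)-\bar\mu(t)\|\le\tfrac12\eta'e^{\sigma t}\qquad\forall t .$$

*Step 5: the filter.* Define $3L$ constraints by
$$c_{k,l}^\top y(\cdot)=h_{k,l}(\cdot),\qquad d_{k,l}:=h_{k,l}(0)>0,$$
and give constraint $(k,l)$ the gain $\alpha_k$. Let $(x_*,\mu_*)$ be the polynomial solution of Step 1 for the constant output $-y(0)$. It is constant when $\sigma=0$, so $e^{-\sigma t}\mu_*$ is bounded on $t\ge0$ in both cases.

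Consider the curve $x_\rho=\rho x+x_*$ with force $\mu_\rho=\rho\mu+\mu_*$. Along it, constraint $(k,l)$ has the value
$$c_{k,l}^\top(\rho y(t)-y(0))+d_{k,l}=\rho h_{k,l}(t)>0 .$$
By Lemma 5(1), all barrier inequalities hold.

For large $\rho$, the vector $w=\mu_\rho(t)/\rho$ satisfies (18) at every $t\ge0$. By Lemma 5, the function $w^\top y(\cdot)$ is a nonnegative combination of functions $h_{k,l}$ whose constraints are active at time $t$. The components of $y$ are linearly independent, so $w$ is the same combination of the $c_{k,l}$. Thus (3) holds and $x_\rho$ is a trajectory.

If $\sigma>0$, then $e^{-\sigma t}h_{k,l}$ is positive and periodic, which proves statement 1. If $\sigma=0$, then $x_\rho$ is periodic, and it is nonconstant because $h_{k,l}$ is. Add upper and lower bounds on all output coordinates, with offsets so large that they are never active along $x_\rho$. This proves statement 2. ∎

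## V. Exact Stability Conditions

**Theorem 3.** Consider an agent with $A_0$ Hurwitz and $HB$ of full row rank.

(a) The following are equivalent.

1. The agent is kernel passive.
2. For every fleet and every filter, each trajectory satisfies $e^{-\sigma t}x(t)\to0$ for all $\sigma>0$.

(b) The following are equivalent.

1. The agent is strictly kernel passive.
2. The LMI (7) is feasible for some positive integers $\beta,q$.
3. For all agent data $(A,B,H,K,G)$ in a neighborhood of the given data, the origin is GES in $\mathcal C$ for every fleet and every filter.

When the conditions in (b) hold, the GES constants depend only on the agent and on a lower bound for the gains.

*Proof.* For (b), Prop. 1 gives 1⇒2. The second line of (7) is strict, so it persists for nearby data, and Thm. 1 gives 2⇒3. If 3 holds, Thm. 2 applied to $A+\varepsilon I$ with small $\varepsilon>0$ gives 1. The statement about constants is part of Thm. 1.

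For (a), Thm. 2 gives 2⇒1. Assume 1, and fix a filter and $\sigma>0$. The agent with $A-\sigma I$ is strictly kernel passive. Let $x^0$ be a trajectory of the given filter with all offsets set to zero. By (3), $e^{-\sigma t}x^0$ is a trajectory for the shifted agent with zero offsets and gains $\alpha_i+\sigma$. Prop. 1 and Thm. 1 give
$$\|x^0(t)\|\le Me^{\sigma t}\|x^0(0)\|$$
for some $M\ge1$.

The safe set with zero offsets is the recession cone of the polyhedron $\mathcal C$, and $\mathcal C$ lies within a bounded distance of this cone. The vector field is Lipschitz in $(x,d)$. For each $T>0$, Grönwall's inequality therefore gives
$$\|x(t+T)\|\le Me^{\sigma T}\|x(t)\|+C_T$$
along trajectories of the original filter. Their growth exponent is at most $\sigma+T^{-1}\log M$. Let $T\to\infty$, and then $\sigma\to0$. ∎

**Remark 2.** Thm. 3 leaves GES under all filters undecided only for agents that are kernel passive but not strictly so. Subtracting a positive multiple of $I$ from $A$ turns kernel passivity into strict kernel passivity. Each line $\{A+\sigma I\}$ therefore contains at most one such agent.

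## VI. Illustrative Examples and Discussion

**Example 1 (full actuation).** Let $H=I$, so that $F^{-1}=sS^{-1}-S^{-1}A_0$. If $\operatorname{He}(S^{-1}A_0)\prec0$, the agent is strictly kernel passive with $\kappa=1$. If this matrix has a positive eigenvalue, then $c^\top F(0)c<0$ for some real $c$. The function $c^\top F(s)c$ then has a positive zero, and Step 2 in the proof of Thm. 2 gives divergence with one agent and one constraint.

Example 4 of [2] has $B=G=I$, $K=0$ and $A+A^\top=-2I$, and it admits no strict CQLF. It is nevertheless GES for every polyhedron and all gains. For a common gain, convergence in this monotone case also follows from the methods of [8], [9].

**Example 2 (second-order agents).** Let $A_0$ be a Hurwitz $2\times2$ matrix and
$$F(s)=\frac{S\,(s+z_0)}{s^2+k_1s+k_0},\qquad S,z_0,k_0,k_1>0 .$$
For $\kappa=1+z_0/s$, the quotient $F/\kappa=Ss/(s^2+k_1s+k_0)$ is positive real. Small shifts of $s$ preserve this form of $F$, so the agent is strictly kernel passive. On the safe set, this extends the GES statement of [7, Thm. 1] from one agent with one constraint to all fleets and all polyhedra.

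In particular, consider identical double integrators with position $p$ under any stabilizing PD controller. High-order barriers for affine position constraints, with a shared inner gain $z_0$, are affine in $y=\dot p+z_0p$. Every such filter with a strictly safe origin is GES on its safe set, whatever the coupling constraints and the outer gains.

**Example 3 (divergence with stable modes).** Take a minimal realization of
$$F(s)=\frac{(s+1)^2}{(s+10)^3},$$
with $K=0$ and $G=1$. At an equilibrium, $y=F(0)\mu$ and $\mu^\top y\le0$ by (6). So the origin is the only equilibrium for every fleet and filter.

Consider the mode for a matrix $C_{\mathcal I}$ of linearly independent active normals. An eigenvalue $s$ with $\Re s\ge0$ would make $F(s)C_{\mathcal I}^\top C_{\mathcal I}$ singular, as in [2, Thm. 1]. Hence all these modes are Hurwitz.

However, $F(3j)=(-602+11364j)/109^3$ lies in the open second quadrant. By Lemma 1, every $\kappa(3j)$ is nonzero and lies in the closed fourth quadrant. Thus $\Re(F/\kappa)(3j)<0$, and the agent is not kernel passive. Thm. 2 gives one filter with exponential divergence and another with a periodic orbit. No test on individual mode spectra detects either.

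The stability guarantee applies in particular to one agent with a common gain. The converse is not claimed for a prescribed fleet size or for a common gain. In general, the filters constructed for Thm. 2 use a large fleet, three gains, and linearly dependent active constraints. We give no a priori bound on that fleet size or on the orders $\beta,q$ in (7).

## VII. Conclusions

For constraints on a relative-degree-one output, one frequency-domain condition on a single agent determines whether any polyhedral CBF filter on any fleet can cause exponential divergence. Its strict form characterizes GES under all such filters, robustly in the agent data, and is captured by LMIs that do not involve the constraints. Both directions rest on the tangent-line inequality (5). Exact conditions for restricted ranges of gains and for higher relative degree remain to be found.
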